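# Weak asymptotic linearity of nonexpansive semigroups and of explicit algorithms for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonexpansive map, or a continuous semigroup of such maps, which acts on a closed convex subset of a Hilbert space and has a fixed point. We prove that every orbit is the sum of a fixed point, an orbit of a linear orthogonal group, and a term which tends weakly to zero. No compactness or weak continuity is assumed. The same description holds for the unaveraged iterates of the projection and relaxed projection methods, with square summable and nonsummable stepsizes, for solvable variational inequalities whose operator is maximal monotone, everywhere defined and bounded on bounded sets. We deduce a necessary and sufficient condition for these methods to converge weakly from all starting points and for all such stepsizes. We also obtain weak nonlinear ergodic theorems along polynomials and along the primes.

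**Keywords:** Monotone variational inequalities, Nonexpansive semigroups, Nonlinear ergodic theorems, Relaxed method, Weak limit sets.

**Mathematics Subject Classification (2020):** 47H20, 47H25, 47J20, 65K15.

## 1 Introduction

Throughout the paper, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $T:\mathcal H\to\mathcal P(\mathcal H)$ is monotone. The problem VIP$(T,C)$ asks for $x^*\in C$ and $d^*\in T(x^*)$ such that
$$\langle d^*,x-x^*\rangle\ge0\qquad\forall x\in C.$$
Equivalently, $0\in T(x^*)+N_C(x^*)$, where $N_C$ is the normal cone of $C$. We write $S(T,C)$ for the set of such $x^*$.

The simplest method for this problem is
$$y^{k+1}=P_C(y^k-\alpha_kd^k),\qquad d^k\in T(y^k),\tag{1}$$
where $P_C$ is the orthogonal projection onto $C$ and $\alpha_k>0$. Iterations of this kind converge under extra hypotheses, such as demipositivity [7, 17] or, in finite dimension, paramonotonicity [4]. Monotonicity is not enough: if $C=\mathbb R^2$ and $T$ is the rotation by a right angle, the iterates turn around the solution forever.

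The classical remedy is averaging, introduced for (1) by Bruck [8]. Bello Cruz and Iusem [5] made the averaged method fully explicit, replacing $P_C$ by finitely many projections onto halfspaces, and proved that the averages converge weakly to a solution. Recent work comes back to the planar example to explain why the iterates themselves fail [3, 22], or turns to a different, anchored iteration [11].

We ask what averaging removes, and for which problems it is needed. The answer is given in terms of the following notion.

**Definition 1.** *Let $Q$ be a skew-adjoint, possibly unbounded, linear operator on a closed subspace $E$ of $\mathcal H$. Let $K\subseteq C$ be bounded, closed and convex, and let $z\in K$. The triple $(z,Q,K)$ is a rotation of VIP$(T,C)$ if $K-z\subseteq\operatorname{dom}Q$, $e^{-tQ}(K-z)=K-z$ for all $t\in\mathbb R$, and*
$$Q(x-z)\in T(x)+N_C(x)\qquad\forall x\in K.\tag{2}$$
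*The rotation is said to be:*

*i) persistent, if for some $x\in K$ the curve $e^{-tQ}(x-z)$ has no weak limit as $t\to\infty$,*

*ii) planar, if $\dim E=2$, $Q\ne0$ and $K\neq\{z\}$.*

By (2), the center $z$ solves VIP$(T,C)$. A planar rotation is a copy of the example above on a disc inside $C$, and it is persistent.

### 1.1 Limit sets of nonexpansive semigroups

With square summable stepsizes, iterations like (1) follow the nonexpansive semigroup $\{\Phi_t\}$ generated by $-(T+N_C)$; see the survey [17]. So our question concerns the long time behavior of nonexpansive semigroups.

For relatively compact orbits this behavior is well understood. By the work of Edelstein [12] and of Dafermos and Slemrod [10], the set of strong cluster points of an orbit is invariant, and the semigroup acts on its closed convex hull by affine isometries. This covers bounded orbits in finite dimension.

In infinite dimension a bounded orbit may have no strong cluster point. It has weak ones, but $\Phi_t$ need not be weakly continuous, so that even the invariance of the set of weak cluster points is not evident.

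Bruck [9] studied this set and proved its invariance under additional conditions. Ruess and Summers [21] proved weak almost periodicity for motions which are asymptotically isometric. That hypothesis forces strong convergence of the averages, and hence fails in general, by Baillon's example [2]. For linear contractions, the reduction of the weak asymptotics to a unitary part is due to Foguel [13].

For general nonlinear maps with a fixed point, the main available result is Baillon's theorem [1] on weak convergence of the Cesàro means, extended to strongly regular summation methods in [9, 19]. It identifies the mean of the orbit and does not describe the oscillation around it.

### 1.2 The new results

Let $\{\Phi_t\}$ be a nonexpansive semigroup with a fixed point, in discrete or continuous time, on a closed convex subset of $\mathcal H$. Theorem 1 states that for every $x$ there are a fixed point $z$, a linear orthogonal group $V$ on a closed subspace, and a vector $a$ such that
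$$\Phi_t(x)-z-V(t)a\rightharpoonup0\qquad(t\to\infty).\tag{3}$$
Moreover, the set of weak cluster points of the orbit is invariant, and on its closed convex hull $\Phi_t$ coincides with $z+V(t)(\cdot-z)$. Thus the structure found in [10, 12] survives in the weak topology with no compactness at all. To our knowledge, neither (3) nor the invariance was known in this generality.

One consequence is that mean ergodic theorems pass from orthogonal operators to nonexpansive maps $F$ with a fixed point. For instance, $\frac1k\sum_{j=1}^kF^{j^2}(x)$ converges weakly, and so do the means along the primes. These summation methods are not strongly regular.

We then turn to VIP$(T,C)$. We assume that it has solutions, that $T$ is maximal monotone, everywhere defined and bounded on bounded sets, and that the stepsizes are those of [5]. Theorem 2 gives the representation (3) for the unaveraged iterates of (1) and of the algorithm in [5].

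Theorem 3 shows that all these sequences converge weakly if and only if the problem has no persistent rotation. They all converge weakly in density if and only if it has no planar rotation. The two conditions differ in infinite dimension.

The proof of (3) starts from a standard observation in nonlinear ergodic theory (see e.g. [9]). If the origin is fixed, then along an orbit $u$ the products $\langle u(t+h),u(t')\rangle$ are replaced, under a common shift of both arguments, by values which are almost as large. The new step turns this one-sided estimate into a two-sided one. We write each weak limit of translates of $u$ as a linear image of an orbit of an orthogonal group in an auxiliary Hilbert space. The estimate then concerns linear functionals on a weakly compact set, and Dini's argument applies.

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 treats semigroups and is independent of Section 3. Section 5 contains the convergence analysis of the algorithm.

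## 2 Preliminary results

We let $\mathbb G$ stand for either $\mathbb Z$ or $\mathbb R$, and $\mathbb G_+=\{t\in\mathbb G:t\ge0\}$. An *orthogonal group* is a family $\{V(t)\}_{t\in\mathbb G}$ of surjective linear isometries of a Hilbert space with $V(t+s)=V(t)V(s)$. A set is *total* if its linear span is dense.

**Definition 2.** *Let $D\subseteq\mathcal H$ be nonempty, closed and convex.*

*i) A nonexpansive semigroup on $D$ is a family of nonexpansive maps $\Phi_t:D\to D$ ($t\in\mathbb G_+$) such that $\Phi_0=I$, $\Phi_{t+s}=\Phi_t\circ\Phi_s$, and $t\mapsto\Phi_t(x)$ is continuous for each $x$. Its set of common fixed points is $\operatorname{Fix}\Phi$.*

*ii) A function $u:\mathbb G_+\to D$ is an almost-orbit of $\Phi$ if*
$$\varepsilon(t):=\sup_{h\in\mathbb G_+}\|u(t+h)-\Phi_h(u(t))\|\to0\qquad(t\to\infty).$$

Almost-orbits come from [16]. If $\operatorname{Fix}\Phi\neq\emptyset$, every orbit $t\mapsto\Phi_t(x)$ is a bounded almost-orbit. We first recall three classical facts.

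**Proposition 1.** *Let $A$ be maximal monotone with closed convex domain $D$, and let $A^0(x)$ be the element of least norm in $A(x)$. For each $x\in D$ there is a unique Lipschitz curve $x(\cdot):\mathbb R_+\to D$ with $x(0)=x$ and $-x'(t)\in A(x(t))$ for almost all $t$. Its Lipschitz constant is at most $\|A^0(x)\|$, and its right derivative at $0$ is $-A^0(x)$. The maps $\Phi_t(x)=x(t)$ form a nonexpansive semigroup on $D$, with $\operatorname{Fix}\Phi=A^{-1}(0)$.*

*Proof.* See Theorem 3.1 in [6]. □

**Proposition 2.** *Let $c:\mathbb G\to\mathbb R$ be even, and assume that all finite matrices $(c(s_i-s_j))$ are positive semidefinite. Then there are a real Hilbert space $\mathcal F$, an orthogonal group $U$ on $\mathcal F$ and $\xi\in\mathcal F$ such that $\{U(s)\xi:s\in\mathbb G\}$ is total and $\langle U(s)\xi,U(s')\xi\rangle=c(s-s')$.*

*Proof.* This is Kolmogorov's construction. Endow the finitely supported real functions on $\mathbb G$ with the form $\sum_{s,s'}f(s)\tilde f(s')c(s-s')$, take the quotient by the null vectors, and complete. Let $U$ act by translations, and let $\xi$ be the indicator function of $\{0\}$. □

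**Proposition 3.** *Let $V$ be a strongly continuous orthogonal group on a real Hilbert space $E$.*

*i) On the complexification of $E$ we have $V(t)=\int e^{i\lambda t}\,d\Pi(\lambda)$, where $\Pi$ is a projection valued measure on $\mathbb R$, concentrated on $(-\pi,\pi]$ if $\mathbb G=\mathbb Z$. The range of $\Pi(\{0\})$ consists of the fixed vectors of $V$. If uniformly bounded Borel functions $m_k$ converge pointwise to $m$, then $\int m_k\,d\Pi\to\int m\,d\Pi$ strongly.*

*ii) If $\mathbb G=\mathbb R$, then $V(t)=e^{-tQ}$ with $Q$ skew-adjoint. A vector $v$ lies in $\operatorname{dom}Q$ if and only if $V(t)v$ has a right derivative at $0$, which then equals $-Qv$.*

*Proof.* These are the spectral theorem and Stone's theorem; see Chapters VII and VIII of [18]. □

The next lemma is the usual rigidity property of nonexpansive maps, of the kind used in [10, 12].

**Lemma 1.** *Let $F:D\to\mathcal H$ be nonexpansive, with $D$ closed and convex. If $F$ coincides on $\Omega\subseteq D$ with a linear isometry $W$ defined on the closed span of $\Omega$, then $F=W$ on the closed convex hull of $\Omega$.*

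*Proof.* Let $x=\sum_i\lambda_ix_i$ be a convex combination of points of $\Omega$. Since $Wx=\sum_i\lambda_iWx_i$,
$$\|F(x)-Wx\|^2+\sum_i\lambda_i\|Wx-Wx_i\|^2=\sum_i\lambda_i\|F(x)-F(x_i)\|^2\le\sum_i\lambda_i\|x-x_i\|^2 .$$
The first and last sums are equal, so $F(x)=Wx$. Continuity gives the result on the closure. □

We will often use the following observation. Suppose that $f:\mathbb G_+\to\mathbb R$ is bounded and
$$f(t+h)\ge f(t)-\delta(t)\quad\forall t,h\in\mathbb G_+,\qquad\text{with }\lim_{t\to\infty}\delta(t)=0.\tag{4}$$
Then $f$ has a limit at infinity, because $\liminf f\ge f(t)-\delta(t)$ for every $t$. We need a uniform version, which is a variant of Dini's theorem.

**Lemma 2.** *Let $\mathcal F$ be a Hilbert space, $O\subseteq\mathcal F$ a bounded set and $q:\mathbb G_+\to\mathcal F$ a bounded function. Assume that $\delta(t)\to0$ and*
$$\langle q(t+h)-q(t),\kappa\rangle\ge-\delta(t)\qquad\forall t,h\in\mathbb G_+,\ \forall\kappa\in O.\tag{5}$$
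*Then $\sup\{|\langle q(t+h)-q(t),\kappa\rangle|:h\in\mathbb G_+,\ \kappa\in O\}\to0$ as $t\to\infty$.*

*Proof.* Inequality (5) passes to the weak closure of $O$, so we may assume that $O$ is weakly compact. Let $\bar q$ be a weak cluster point of $q(t)$ as $t\to\infty$, and set $f_t(\kappa)=\langle\bar q-q(t),\kappa\rangle$.

For $\kappa\in O$, the function $\langle q(t),\kappa\rangle$ satisfies (4), so it converges, necessarily to $\langle\bar q,\kappa\rangle$. Hence $f_t\to0$ pointwise on $O$, and (5) gives
$$-\delta(t')\le f_{t'}(\kappa)\le f_t(\kappa)+\delta(t)\qquad\forall t'\ge t,\ \forall\kappa\in O.\tag{6}$$

Fix $\gamma>0$. The weakly open sets $\{\kappa:f_t(\kappa)+\delta(t)<\gamma\}$, $t\in\mathbb G_+$, cover $O$. So do finitely many of them, with indices $t_1,\dots,t_n$. By (6), we have $-\delta(t')\le f_{t'}<\gamma$ on $O$ for all $t'\ge\max_it_i$. Thus $f_t\to0$ uniformly on $O$. The result follows because $\langle q(t+h)-q(t),\kappa\rangle=f_t(\kappa)-f_{t+h}(\kappa)$. □

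## 3 A relaxed projection algorithm

In this section and in Section 5 we make the following assumptions.

**(A1)** $T$ is maximal monotone, has nonempty values, and is bounded on bounded sets.

**(A2)** $S(T,C)\ne\emptyset$.

A continuous and monotone point-to-point operator on $\mathcal H$ is maximal monotone, so (A1) covers the setting of [5].

Fix $\theta\ge0$ and positive numbers $\beta_k$ with
$$\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty.\tag{7}$$
We describe the method through the only two properties of the projection step which the analysis uses.

**Algorithm R**

**Initialization step:** Take $y^0\in\mathcal H$ with $\operatorname{dist}(y^0,C)\le\theta\beta_0$, and set $\sigma_0=0$.

**Iterative step:** Given $y^k$, choose $d^k\in T(y^k)$ and set
$$\alpha_k=\frac{\beta_k}{\max\{1,\|d^k\|\}},\qquad\sigma_{k+1}=\sigma_k+\alpha_k.$$
Take any $y^{k+1}$ such that
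$$\operatorname{dist}(y^{k+1},C)\le\theta\beta_{k+1},\tag{8}$$
$$\|y^{k+1}-x\|\le\|y^k-\alpha_kd^k-x\|\qquad\forall x\in C.\tag{9}$$

With these stepsizes and $y^0\in C$, iteration (1) is an instance of Algorithm R, with $\theta=0$.

The explicit method of [5] is another instance. There $\theta>0$ and $C=\{x:g(x)\le0\}$, where $g$ is convex and continuous, $\partial g$ is bounded on bounded sets, and a point $\hat x$ with $g(\hat x)<0$ is known. To a point $y$ one associates the set $C_y=\{x:g(y)+\langle g',x-y\rangle\le0\}$, with $g'\in\partial g(y)$. One projects $y^k-\alpha_kd^k$ onto $C_{y^k}$, and then repeats the step $y\leftarrow P_{C_y}(y)$ until
$$g(y)\le0\qquad\text{or}\qquad g(y)\|y-\hat x\|\le\theta\beta_{k+1}\big(g(y)-g(\hat x)\big).$$
The last point is $y^{k+1}$.

This loop is finite by Proposition 5(iii) of [5], and (8) follows from Lemma 4 of [5]. Inequality (9) holds because each $C_y$ contains $C$. Our $y^k$ is the auxiliary iterate $\tilde y^k$ of [5], with the stopping test omitted. The main iterates of [5] are the averages
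$$x^{k+1}=\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_jy^j.\tag{10}$$

## 4 Asymptotic analysis of nonexpansive semigroups

In this section $\Phi$ is a nonexpansive semigroup on $D$ with $\operatorname{Fix}\Phi\ne\emptyset$, and $u$ is a bounded almost-orbit. We denote by $\Omega$ the set of weak cluster points of $u(t)$ as $t\to\infty$, and by $K$ its closed convex hull. Note that $K\subseteq D$.

Extend $u$ by $u(t)=u(0)$ for $t<0$. We call $w:\mathbb G\to\mathcal H$ a *limit curve* if there is a net $t_i\to\infty$ such that
$$u(t_i+s)\rightharpoonup w(s)\qquad\forall s\in\mathbb G.\tag{11}$$
Every translate $w(\cdot+h)$, $h\in\mathbb G$, of a limit curve is a limit curve. By weak compactness of balls and Tychonoff's theorem, every net tending to $\infty$ has a subnet along which (11) holds for some $w$. Therefore, for each $h\in\mathbb G$,
$$\Omega=\{w(h):w\text{ is a limit curve}\}.\tag{12}$$

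The following estimate is the core of the paper.

**Proposition 4.** *Assume that $0\in\operatorname{Fix}\Phi$. Then $r=\lim_{t\to\infty}\|u(t)\|$ exists, and for every limit curve $w$,*
$$\rho_w(t):=\sup_{s\in\mathbb G,\ h\in\mathbb G_+}\big|\langle u(t+h),w(s+h)\rangle-\langle u(t),w(s)\rangle\big|\to0\qquad(t\to\infty).\tag{13}$$

*Proof.* Let $R=\sup_t\|u(t)\|$. Since $\|u(t+h)\|\le\|u(t)\|+\varepsilon(t)$, the function $-\|u\|$ satisfies (4), and $r$ exists. Hence
$$\delta(t):=2R\,\varepsilon(t)+\tfrac12\sup_{h\in\mathbb G_+}\big|\|u(t+h)\|^2-\|u(t)\|^2\big|\to0 .$$

For $t,t',h\in\mathbb G_+$, nonexpansiveness gives
$$\|u(t+h)-u(t'+h)\|\le\|u(t)-u(t')\|+\varepsilon(t)+\varepsilon(t').$$
Both norms are at most $2R$, so
$$\|u(t+h)-u(t'+h)\|^2\le\|u(t)-u(t')\|^2+4R\big(\varepsilon(t)+\varepsilon(t')\big).$$
Expanding the squares, we get
$$\langle u(t+h),u(t'+h)\rangle\ge\langle u(t),u(t')\rangle-\delta(t)-\delta(t').\tag{14}$$

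By (14), for each $s\in\mathbb G_+$ the function $t\mapsto\langle u(t),u(t+s)\rangle$ satisfies a condition of the form (4). Call its limit $c(s)$, and set $c(-s)=c(s)$. Then
$$c(s-s')=\lim_{t\to\infty}\langle u(t+s),u(t+s')\rangle\qquad\forall s,s'\in\mathbb G.$$
The matrices in Proposition 2 are thus limits of Gram matrices, and so they are positive semidefinite. Let $\mathcal F$, $U$ and $\xi$ be given by that proposition.

Now let $w$ satisfy (11). For finitely many $a_l\in\mathbb R$ and $s_l\in\mathbb G$, weak lower semicontinuity of the norm yields
$$\Big\|\sum_la_lw(s_l)\Big\|\le\lim_i\Big\|\sum_la_lu(t_i+s_l)\Big\|=\Big\|\sum_la_lU(s_l)\xi\Big\|.$$
Consequently there is a linear operator $B:\mathcal F\to\mathcal H$, with $\|B\|\le1$, such that $BU(s)\xi=w(s)$ for all $s\in\mathbb G$. Define the bounded function $q(t)=U(-t)B^*u(t)$. It satisfies
$$\langle q(t),U(s)\xi\rangle=\langle u(t),w(t+s)\rangle\qquad\forall t\in\mathbb G_+,\ \forall s\in\mathbb G.\tag{15}$$

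Taking $t'=t_i+t+s$ in (14) and passing to the limit in $i$, we obtain
$$\langle u(t+h),w(t+s+h)\rangle-\langle u(t),w(t+s)\rangle\ge-\delta(t).$$
By (15), the left hand side equals $\langle q(t+h)-q(t),U(s)\xi\rangle$. Lemma 2, with $O=\{U(s)\xi:s\in\mathbb G\}$, shows that it tends to $0$ as $t\to\infty$, uniformly in $s$ and $h$. Since $t+s$ ranges over $\mathbb G$ together with $s$, this is (13). □

Next we show that $\Phi$ is linear on $K$.

**Proposition 5.** *Assume that $0\in\operatorname{Fix}\Phi$, and let $E_0$ be the closed span of $\Omega$. There is a strongly continuous orthogonal group $W$ on $E_0$ such that:*

*i) $W(h)w(s)=w(s+h)$ for all limit curves $w$ and all $s,h\in\mathbb G$. In particular, $W(h)\Omega=\Omega$ and $W(h)K=K$.*

*ii) $\Phi_h(x)=W(h)x$ for all $x\in K$ and $h\in\mathbb G_+$.*

*Proof.* i) Let $w$ and $\tilde w$ be limit curves. Take $s=0$ in (13) and let $t$ run along a net which defines $\tilde w$. We get
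$$\langle\tilde w(h),w(h)\rangle=\langle\tilde w(0),w(0)\rangle\tag{16}$$
for $h\ge0$. Applying this to translates of $w$ and $\tilde w$, we obtain (16) for all $h\in\mathbb G$.

Hence the rule $\sum_la_lw_l(0)\mapsto\sum_la_lw_l(h)$, for finite families of limit curves, is well defined and preserves norms. By (12), it extends to a surjective linear isometry $W(h)$ of $E_0$. Applying the rule to $w(\cdot+s)$ gives $W(h)w(s)=w(s+h)$, and the group law follows.

ii) Let $w$ satisfy (11), and set $x=w(0)$. We have
$$\|u(t_i+h)-\Phi_h(x)\|\le\|u(t_i)-x\|+\varepsilon(t_i).$$
Squaring and passing to the limit,
$$r^2-2\langle w(h),\Phi_h(x)\rangle+\|\Phi_h(x)\|^2\le r^2-\|x\|^2 .$$
Since $\|x\|=\|w(h)\|$ by (16), this says that $\|\Phi_h(x)-w(h)\|^2\le0$. So $\Phi_h=W(h)$ on $\Omega$, and then on $K$ by Lemma 1.

Finally, when $\mathbb G=\mathbb R$, for $x\in\Omega$ we have $\|W(\pm h)x-x\|=\|\Phi_h(x)-x\|\to0$ as $h\downarrow0$. As $\Omega$ is total in $E_0$, the group $W$ is strongly continuous. □

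We can now prove the main result of the paper.

**Theorem 1.** *Let $\Phi$ be a nonexpansive semigroup on a closed convex subset of $\mathcal H$, with $\operatorname{Fix}\Phi\neq\emptyset$. Let $u$ be a bounded almost-orbit, $\Omega$ its set of weak cluster points and $K$ the closed convex hull of $\Omega$. Then there are $z\in K\cap\operatorname{Fix}\Phi$, a strongly continuous orthogonal group $V$ on the closed span $E$ of $\Omega-z$, and $a\in E$ such that:*

*i) each $V(t)$ maps $\Omega-z$ and $K-z$ onto themselves, and*
$$\Phi_t(x)=z+V(t)(x-z)\qquad\forall x\in K,\ \forall t\in\mathbb G_+,$$

*ii) $u(t)-z-V(t)a\rightharpoonup0$ as $t\to\infty$,*

*iii) if $v\in E$ and $v\ne0$, then $V(t)v$ has no weak limit as $t\to\infty$.*

*Proof.* The statement is invariant under translations of $\mathcal H$, so we assume that $0\in\operatorname{Fix}\Phi$. Take $E_0$ and $W$ from Proposition 5, and define the bounded function $b(t)=W(-t)P_{E_0}(u(t))$.

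For a limit curve $w$, Proposition 5(i) gives $\langle b(t),w(s)\rangle=\langle u(t),w(t+s)\rangle$. Therefore
$$|\langle b(t+h)-b(t),w(s)\rangle|\le\rho_w(t)\qquad\forall t,h\in\mathbb G_+,\ \forall s\in\mathbb G.\tag{17}$$
Taking $s=0$, we see that $\langle b(t),x\rangle$ converges for all $x$ in the total set $\Omega$. Hence $b(t)$ converges weakly to some $b\in E_0$.

Now take $s=-t$ in (17) and let $h\to\infty$. Since $w(-t)=W(-t)w(0)$, we obtain
$$|\langle W(t)b-u(t),w(0)\rangle|\le\rho_w(t).$$
So $\langle u(t)-W(t)b,v\rangle\to0$ for all $v\in\Omega$, and then for all $v\in E_0$. The same holds for $v\in E_0^\perp$, because all weak cluster points of $u$ lie in $E_0$. Thus
$$u(t)-W(t)b\rightharpoonup0.\tag{18}$$

Write $E_0=Z\oplus E$, where $Z$ is the subspace of fixed vectors of $W$ and $E$ is its orthogonal complement in $E_0$. Let $V$ be the restriction of $W$ to $E$, and write $b=z+a$ with $z\in Z$ and $a\in E$. Then (18) is (ii).

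It follows from (ii) that $K\subseteq z+E$. The projection of $E_0$ onto $E$ therefore maps the total set $\Omega$ onto $\Omega-z$, so $E$ is the closed span of $\Omega-z$.

Since $W(t)K=K$ for all $t$, the point of least norm in $K$ is fixed by $W$. This point lies in $Z\cap(z+E)=\{z\}$, and so $z\in K$. Proposition 5 now gives $z\in\operatorname{Fix}\Phi$ and (i).

For (iii), suppose that $v\in E$ and $V(t)v$ converges weakly. The limit is a fixed vector of $V$, so it is $0$. Then, for every $s\in\mathbb G$,
$$\langle V(-t)v,V(s)v\rangle=\langle v,V(t+s)v\rangle\to0 .$$
The vectors $V(-t)v$ lie in the closed span of $\{V(s)v:s\in\mathbb G\}$, so $V(-t)v\rightharpoonup0$. In particular, $\langle v,V(t)a\rangle=\langle V(-t)v,a\rangle\to0$. By (ii), $v$ is orthogonal to $\Omega-z$, and hence $v=0$. □

The objects in Theorem 1 are unique. By (i) and (iii), $z$ is the only point of $K\cap\operatorname{Fix}\Phi$. Then (i) determines $V$, while (ii) and (iii) determine $a$. Note also that $u$ converges weakly if and only if $E=\{0\}$.

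We now pass to ergodic theorems. Consider real weights $\zeta_{k,j}$ such that
$$\sup_k\sum_j|\zeta_{k,j}|<\infty,\qquad\lim_{k\to\infty}\zeta_{k,j}=0\quad\forall j.\tag{19}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, let $t_j\in\mathbb G_+$ tend to $\infty$ and let $\zeta_{k,j}$ satisfy (19). Assume that*
$$m(\lambda)=\lim_{k\to\infty}\sum_j\zeta_{k,j}e^{i\lambda t_j}\quad\text{exists for every }\lambda\in\mathbb R.\tag{20}$$
*Then $\sum_j\zeta_{k,j}u(t_j)$ converges weakly as $k\to\infty$. If $\mathbb G=\mathbb R$, $m(0)=1$ and $m(\lambda)=0$ for all $\lambda\ne0$, the limit is $z$.*

*Proof.* The vectors $u(t_j)-z-V(t_j)a$ are bounded and tend weakly to $0$. By (19), so do their weighted sums. By Proposition 3(i), $\sum_j\zeta_{k,j}(z+V(t_j)a)$ converges strongly to $m(0)z+\left(\int m\,d\Pi\right)a$. The last assertion holds because $\Pi(\{0\})=0$, by Theorem 1(iii). □

Condition (20) is also necessary for convergence on all semigroups, as the rotations $x\mapsto e^{i\lambda t}x$ of the plane show. So a summation method satisfying (19) works for all nonexpansive semigroups with a fixed point exactly when it works for these rotations.

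**Corollary 2.** *Let $D\subseteq\mathcal H$ be closed and convex, let $F:D\to D$ be nonexpansive with a fixed point, and let $x\in D$.*

*i) The means $\frac1k\sum_{j=1}^kF^{t_j}(x)$ converge weakly if $t_j$ is the $j$-th prime. The same holds if $t_j$ is the value at $j$ of a nonconstant polynomial with nonnegative integer coefficients.*

*ii) Suppose that $\|F(y)-z\|<\|y-z\|$ whenever $z$ is a fixed point and $y$ is not. Then $\{F^k(x)\}$ converges weakly to a fixed point.*

*Proof.* Take $\mathbb G=\mathbb Z$, $\Phi_t=F^t$ and $u(t)=F^t(x)$.

i) We check (20). If $\lambda/2\pi$ is irrational, then $\lambda t_j/2\pi$ is equidistributed modulo $1$, by Vinogradov's theorem for primes and Weyl's theorem for polynomials. If $\lambda/2\pi$ is rational, use the prime number theorem in arithmetic progressions in the first case, and periodicity in the second. See [15] for these theorems.

ii) By Theorem 1(i), $\|F(y)-z\|=\|y-z\|$ for all $y\in K$. So $K$ consists of fixed points, and $K=\{z\}$. □

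## 5 Convergence analysis of Algorithm R

Since $T$ is maximal monotone and everywhere defined, $A=T+N_C$ is maximal monotone [20], with domain $C$. From now on $\Phi$ is the semigroup on $C$ given by Proposition 1, so that $\mathbb G=\mathbb R$ and $\operatorname{Fix}\Phi=S(T,C)$.

We first compare the iterates with $\Phi$. Estimates of this type are known for Euler and proximal sequences [17]. We give a proof because our iterates may be infeasible. The argument for boundedness is that of Proposition 6 in [5].

**Proposition 6.** *Assume (A1) and (A2). Let $\{y^k\}$ be generated by Algorithm R, set $p^k=P_C(y^k)$, and take $\Gamma\ge\sum_k\beta_k^2$. Then:*

*i) $\{y^k\}$ is bounded, $\|y^k-p^k\|\to0$ and $\sigma_k\to\infty$.*

*ii) There is a constant $L$, depending only on $T$, $C$, $\theta$, $y^0$ and $\Gamma$, such that*
$$\|y^k-\Phi_{\sigma_k-\sigma_m}(p^m)\|^2\le\|y^m-p^m\|^2+L\sum_{j\ge m}\beta_j^2\qquad\forall k\ge m.\tag{21}$$

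*iii) The function defined by $u(t)=p^k$ for $\sigma_k\le t<\sigma_{k+1}$ is a bounded almost-orbit of $\Phi$.*

*Proof.* i) Fix $\bar x\in S(T,C)$ and $\bar d\in T(\bar x)$ with $-\bar d\in N_C(\bar x)$. By monotonicity and (8),
$$\langle d^k,y^k-\bar x\rangle\ge\langle\bar d,y^k-\bar x\rangle\ge\langle\bar d,y^k-p^k\rangle\ge-\theta\beta_k\|\bar d\|.$$
Since $\alpha_k\le\beta_k$ and $\alpha_k\|d^k\|\le\beta_k$, inequality (9) gives
$$\|y^{k+1}-\bar x\|^2\le\|y^k-\bar x\|^2+(1+2\theta\|\bar d\|)\beta_k^2 .$$
So all the $y^k$ lie in the closed ball with center $\bar x$ and squared radius $\|y^0-\bar x\|^2+(1+2\theta\|\bar d\|)\Gamma$. This ball also contains all the points $\Phi_t(p^k)$, because $P_C$ and $\Phi_t$ are nonexpansive and fix $\bar x$.

Let $M\ge1$ bound $T$ on this ball. Then $\alpha_k\ge\beta_k/M$, and $\sigma_k\to\infty$ by (7). Also, $\|y^k-p^k\|\le\theta\beta_k\to0$.

ii) Let $x(t)=\Phi_{t-\sigma_m}(p^m)$ for $t\ge\sigma_m$. By Proposition 1, $x(\cdot)$ is $M$-Lipschitz. For almost all $t$ we have $-x'(t)=d(t)+n(t)$, with $d(t)\in T(x(t))$ and $n(t)\in N_C(x(t))$. In particular $\|n(t)\|\le2M$.

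For $j\ge m$ and $t\in[\sigma_j,\sigma_{j+1}]$, set $\Delta(t)=y^j-(t-\sigma_j)d^j-x(t)$. Almost everywhere on this interval,
$$\begin{aligned}\frac12\frac{d}{dt}\|\Delta(t)\|^2&=\langle d(t)-d^j,y^j-x(t)\rangle+\langle n(t),y^j-x(t)\rangle+(t-\sigma_j)\langle x'(t)+d^j,d^j\rangle\\&\le2M\theta\beta_j+2M^2(t-\sigma_j),\end{aligned}$$
using monotonicity in the first term, and $\langle n(t),p^j-x(t)\rangle\le0$ together with (8) in the second one.

Let $L=4M\theta+2M^2$. Integrating, and applying (9) with $x=x(\sigma_{j+1})$, we get
$$\|y^{j+1}-x(\sigma_{j+1})\|^2\le\|\Delta(\sigma_{j+1})\|^2\le\|y^j-x(\sigma_j)\|^2+L\beta_j^2 .$$
Summing over $j$ gives (21).

iii) Let $t\in[\sigma_m,\sigma_{m+1})$ and $t+h\in[\sigma_k,\sigma_{k+1})$, with $h\geq 0$. Then $|h-(\sigma_k-\sigma_m)|\le\sup_{j\ge m}\beta_j$. By (21), the nonexpansiveness of $P_C$ and the Lipschitz bound for $x(\cdot)$,
$$\|u(t+h)-\Phi_h(u(t))\|\le\Big(\theta^2\beta_m^2+L\sum_{j\ge m}\beta_j^2\Big)^{1/2}+M\sup_{j\ge m}\beta_j .$$
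The right hand side does not depend on $h$, and it tends to $0$ as $m\to\infty$. □

Now we identify the part of the iterates which does not converge.

**Theorem 2.** *Assume (A1) and (A2). Let $\{y^k\}$ be generated by Algorithm R, and let $K$ be the closed convex hull of its weak cluster points. Then there are $x^*\in K\cap S(T,C)$, a skew-adjoint operator $Q$ on the closed span $E$ of $K-x^*$, and $a\in E$, such that $(x^*,Q,K)$ is a rotation of VIP$(T,C)$ and*
$$y^k-x^*-e^{-\sigma_kQ}a\rightharpoonup0 .\tag{22}$$
*Either $y^k\rightharpoonup x^*$, or this rotation is persistent.*

*Proof.* Apply Theorem 1 to the almost-orbit of Proposition 6(iii), which has the same weak cluster points as $\{y^k\}$. Set $x^*=z$ and write $V(t)=e^{-tQ}$. Since $u(\sigma_k)=p^k$, Theorem 1(ii) gives (22).

For $x\in K$, the curve $V(t)(x-x^*)=\Phi_t(x)-x^*$ has right derivative $-A^0(x)$ at $0$, by Proposition 1. By Proposition 3(ii), $x-x^*\in\operatorname{dom}Q$ and $Q(x-x^*)=A^0(x)$. This gives (2), and the invariance of $K-x^*$ is part of Theorem 1(i).

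If $K=\{x^*\}$, then $y^k\rightharpoonup x^*$. Otherwise the rotation is persistent, by Theorem 1(iii). □

For example, if $C=\mathcal H$ and $T$ is point-to-point, then $T(x)=Q(x-x^*)$ on all of $K$, however nonlinear $T$ may be elsewhere.

Formula (22) also explains the averages (10). We have $|\alpha_je^{i\lambda\sigma_j}-\int_{\sigma_j}^{\sigma_{j+1}}e^{i\lambda t}dt|\le|\lambda|\alpha_j^2$, and so
$$\Big|\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_je^{i\lambda\sigma_j}\Big|\le\frac{2/|\lambda|+|\lambda|\Gamma}{\sigma_{k+1}}\to0\qquad\forall\lambda\ne0.\tag{23}$$
Corollary 1 and Proposition 6 then give $x^k\rightharpoonup x^*$, which is the convergence theorem of [5] for solvable problems.

We say that $\{y^k\}$ converges to $\bar y$ *weakly in density* if
$$\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_j\langle y^j-\bar y,v\rangle^2\to0\qquad\forall v\in\mathcal H.\tag{24}$$
As $\{y^k\}$ is bounded, this means that for all $v$ and $\gamma>0$, the indices with $|\langle y^j-\bar y,v\rangle|>\gamma$ carry a vanishing fraction of the total weight.

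**Theorem 3.** *Assume (A1) and (A2), and fix $\theta\ge0$.*

*i) If VIP$(T,C)$ has no persistent rotation, every sequence generated by Algorithm R converges weakly to a solution. If it has one, there are $x\in C$ and $\gamma>0$ such that no sequence generated with $y^0=x$ and $\sum_k\beta_k^2\le\gamma$ converges weakly.*

*ii) If VIP$(T,C)$ has no planar rotation, every sequence generated by Algorithm R converges weakly in density to a solution. If it has one, there are $x\in C$ and $\gamma>0$ such that no sequence generated with $y^0=x$ and $\sum_k\beta_k^2\le\gamma$ converges weakly in density.*

*Proof.* i) The first assertion follows from Theorem 2.

For the second one, let $(z,Q,K)$ be any rotation and let $x\in K$. The curve $w(t)=z+e^{-tQ}(x-z)$ is continuously differentiable and Lipschitz. It stays in $K$, and $-w'(t)\in A(w(t))$ by (2). Hence $w(t)=\Phi_t(x)$. If $y^0=x$ and $\sum_k\beta_k^2\le\gamma\le1$, then (21), with $m=0$ and $\Gamma=1$, gives
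$$\|y^k-w(\sigma_k)\|\le\sqrt{L\gamma}\qquad\forall k,\tag{25}$$
where $L$ does not depend on $\gamma$ or on the stepsizes.

If the rotation is persistent, choose $x\in K$ and a unit vector $v$ such that the upper and lower limits of $\langle w(t),v\rangle$ differ by some $\eta>0$. The sequence $\langle w(\sigma_k),v\rangle$ has the same upper and lower limits, because $w$ is Lipschitz, $\sigma_k\to\infty$ and $\alpha_k\to0$. By (25), $\langle y^k,v\rangle$ does not converge when $2\sqrt{L\gamma}<\eta$.

ii) Assume that there is no planar rotation. Given $\{y^k\}$, take $x^*$, $Q$, $K$, $E$ and $a$ from Theorem 2. Let $\Pi$ be the spectral measure of $V(t)=e^{-tQ}$. We know that $\Pi(\{0\})=0$, and we claim that $\Pi$ has no atom at all.

Suppose that $\Pi_\lambda:=\Pi(\{-\lambda,\lambda\})\ne0$ for some $\lambda>0$, and let $\tau_n=2\pi n/\lambda$. By Proposition 3(i),
$$\frac1{\tau_n}\int_0^{\tau_n}(1+\cos\lambda t)\,V(t)v\,dt\to\tfrac12\Pi_\lambda v\qquad\forall v\in E.$$
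The weight $(1+\cos\lambda t)/\tau_n$ is a probability density on $[0,\tau_n]$, and $K-x^*$ is closed, convex and invariant. So $\frac12\Pi_\lambda$ maps $K-x^*$ into itself. Since $K-x^*$ is total in $E$, it contains a vector $v_0\ne0$ in the range of $\Pi_\lambda$.

For this vector,
$$V(t)v_0=(\cos\lambda t)\,v_0+(\sin\lambda t)\,v_1,\qquad v_1=V\big(\tfrac{\pi}{2\lambda}\big)v_0 .$$
The orbit of $v_0$ is thus a circle in an invariant plane, and its convex hull is a disc contained in $K-x^*$. Restricting $Q$ to this plane, we obtain a planar rotation. This contradiction proves the claim.

Now fix $v\in\mathcal H$. We have $\langle V(t)a,v\rangle=\int e^{i\lambda t}d\nu(\lambda)$, where $\nu$ is a finite complex measure without atoms. We argue as in Wiener's lemma. By (23) and dominated convergence,
$$\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_j\langle V(\sigma_j)a,v\rangle^2=\iint\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_je^{i(\lambda-\lambda')\sigma_j}\,d\nu(\lambda)\,d\bar\nu(\lambda')$$
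tends to the $\nu\otimes\bar\nu$ measure of the diagonal, which is $0$. Together with (22), this gives (24) with $\bar y=x^*$.

Conversely, let $(z,Q,K)$ be a planar rotation. Take $x\in K$ with $\eta=\|x-z\|>0$, and let $v=(x-z)/\eta$. The curve $w$ of part (i) satisfies $\langle w(t)-z,v\rangle=\eta\cos\lambda t$, with $\lambda=\|Q\|>0$. By (23), applied to $\lambda$ and $2\lambda$, for every $\bar y\in\mathcal H$ we have
$$\frac1{\sigma_{k+1}}\sum_{j=0}^k\alpha_j\langle w(\sigma_j)-\bar y,v\rangle^2\to\frac{\eta^2}2+\langle z-\bar y,v\rangle^2 .$$
By (25) and Minkowski's inequality, (24) fails for every $\bar y$ when $\gamma\le1$ and $L\gamma<\eta^2/2$. □

The condition in Theorem 3(i) can often be checked directly from (2). We illustrate this with the Arrow–Hurwicz method under strict convexity in only one variable, a case in which $T$ need not be paramonotone. For the continuous dynamics in finite dimension, see [14].

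**Corollary 3.** *Assume (A1) and (A2), with $\mathcal H=\mathcal H_1\times\mathcal H_2$, $C=C_1\times C_2$ and $T(x)=\partial_1\Psi(x)\times\partial_2(-\Psi)(x)$, where $\Psi:\mathcal H\to\mathbb R$ is strictly convex in $x_1$ and concave in $x_2$. Then every sequence generated by Algorithm R converges weakly to a saddle point of $\Psi$ on $C$.*

*Proof.* The solutions of VIP$(T,C)$ are saddle points. Let $(z,Q,K)$ be a rotation and let $x\in K$. By skew-symmetry, (2) and the subgradient inequalities,
$$0=\langle Q(x-z),x-z\rangle\ge\big[\Psi(x_1,z_2)-\Psi(z)\big]+\big[\Psi(z)-\Psi(z_1,x_2)\big].$$
Both brackets are nonnegative, so both vanish. By strict convexity, $x_1=z_1$. Thus $K\subseteq\{z_1\}\times C_2$, and $\Psi$ is constant on $K$.

For $x,\tilde x\in K$, condition (2) and the subgradient inequality in the second variable now give
$$\langle Q(x-z),\tilde x-x\rangle\le\Psi(x)-\Psi(\tilde x)=0 .$$
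Take $\tilde x=z+e^{tQ}(x-z)$, divide by $t>0$ and let $t\to0$. We get $Q(x-z)=0$ for all $x\in K$. So the rotation is not persistent, and Theorem 3(i) applies. □

**Remark 1.** In infinite dimension the two conditions in Theorem 3 are different. Let $\mu$ be the Cantor measure on $[0,1]$, and let $\mathcal H=C=L^2(\mu;\mathbb C)$, regarded as a real space. Define $(Tf)(\omega)=i\omega f(\omega)$, a bounded skew-adjoint operator. Since $\mu$ has no atoms, $T^2$ has no eigenvector. Hence there is no planar rotation, and $0$ is the only fixed vector of the group $e^{-tT}$.

On the other hand, $\int e^{i\omega t}d\mu(\omega)=e^{it/2}\prod_{j\ge1}\cos(t/3^j)$. So for $t=2\pi3^n$,
$$\langle e^{-tT}1,1\rangle=-\prod_{j\ge1}\cos(2\pi/3^j)\ne0 .$$
It follows that $e^{-tT}1$ has no weak limit. Therefore $(0,T,K)$, with $K$ the closed unit ball, is a persistent rotation. For this problem Algorithm R always converges weakly in density, but it does not always converge weakly.

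**Remark 2.** The measure in Remark 1 is singular, and this is unavoidable. By Theorem 1(iii) and the Riemann–Lebesgue lemma, the group $V$ never has an absolutely continuous spectral part.

**Remark 3.** Weak convergence cannot be replaced by strong convergence in Theorem 1(ii). The gradient flow in [2] has an orbit which converges weakly but not strongly, and for that orbit $E=\{0\}$.
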